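# On the Optimal Conversion between Holographic and Complex Embeddings over Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hayashi and Shimbo proved that holographic embeddings (HolE), which use correlation over a cyclic group, can be converted to complex embeddings (ComplEx) and back. We extend this equivalence to every finite group and determine its cost in dimension. HolE over a group $G$ needs at least $|G|-u(G)$ complex dimensions, where $u(G)$ counts the conjugate pairs of non-real linear characters. Equality holds if and only if all irreducible characters have degree at most two. Over all groups, the optimal growth exponent is half the exponent of matrix multiplication in this direction, and one in the reverse direction. We also obtain the exact HolE and ComplEx dimensions needed for RESCAL, SimplE and QuatE. Finally, we show that the lower bounds remain valid for nonlinear conversions that preserve only rankings.

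## 1 Introduction

A *knowledge graph* stores facts as labeled edges between entities, and *link prediction* is the task of finding the edges that it lacks. Many methods for this task score a candidate edge by a bilinear form in two entity vectors. They include RESCAL (Nickel et al., 2011), DistMult (Yang et al., 2015), HolE (Nickel et al., 2016), ComplEx (Trouillon et al., 2016), SimplE (Kazemi and Poole, 2018) and QuatE (Zhang et al., 2019).

Hayashi and Shimbo (2017) showed that HolE of dimension $m$ can be converted to ComplEx of dimension $m$, and ComplEx of dimension $n$ to HolE of dimension $2n+1$. The construction of Trouillon and Nickel (2017) lowers the first figure to $\lfloor m/2\rfloor+1$. Wang et al. (2018) tabulated dimensions that suffice for one model to reproduce the rankings of another, and left the entries for converting RESCAL to HolE and ComplEx open. All of these conversion bounds are sufficient conditions.

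In this paper, we replace the cyclic group behind HolE by an arbitrary finite group $G$, and ask how many dimensions are necessary. Our main result is that conversion to ComplEx needs $|G|-u(G)$ dimensions, and that this number suffices exactly when no irreducible character of $G$ has degree above two (Theorem 1). In the cyclic case, conjugate symmetry lets one complex coordinate replace two real ones. The theorem says that this saving is confined to the linear characters, however the frequencies are mixed. We then treat the reverse conversion (Theorem 2), and derive the exact values in Table 1 (Theorem 3).

Link prediction uses the order of the scores rather than their values. We show that a conversion preserving rankings can always be replaced by a linear one preserving scores. If only the strict order of the answers to each query is preserved, the scores can still be approximated arbitrarily well (Theorem 4).

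Table 1: The least dimension in which ComplEx and ordinary HolE reproduce every instance of a model ($m,n\ge2$).

| model | ComplEx | HolE |
|---|---|---|
| $\mathrm{HolE}_m$ | $\lfloor m/2\rfloor+1$ | $m$ |
| $\mathrm{ComplEx}_n$ | $n$ | $2n+1$ |
| $\mathrm{DistMult}_n$ | $n$ | $2n-2$ |
| $\mathrm{SimplE}_n$ | $2n$ | $4n-2$ |
| $\mathrm{QuatE}_n$ | $4n$ | $8n+1$ |
| $\mathrm{RESCAL}_n$ | $n(n+1)/2$ | $n(n+1)-2$ |
| $\mathrm{HolE}_G$, even order, degrees $\le2$ | $\lvert G\rvert-u(G)$ | $2\lvert G\rvert-2u(G)-2$ |

The closest related results come from algebraic complexity. The bound of Alder and Strassen (1981), whose technique we adapt, gives the weaker lower bounds $7n/2$ for $\mathrm{QuatE}_n$ and $|G|-k(G)/2$ for a group with $k(G)$ conjugacy classes. The link between group algebras and matrix multiplication is known (Cohn and Umans, 2003; Pospelov, 2010), and Theorem 1(b) transfers it to embeddings. The ComplEx lower bounds for DistMult and SimplE can also be deduced from Biaggi et al. (2025).

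## 2 Preliminaries

We write $\mathbb H$ for the quaternions and $S^*$ for the conjugate transpose of a matrix $S$. The complexification of a real space $V$ is $V_{\mathbb C}$. Real linear and bilinear maps are extended to it complex-linearly.

A *decomposition* of a complex bilinear map is an expression

$$\phi(x,y)=\sum_{j=1}^m a_j(x)\,b_j(y)\,c_j, \tag{1}$$

where $a_j,b_j$ are linear forms and the vectors $c_j$ are the *outputs*. The least possible $m$ is the *rank* of $\phi$. Let $R_k$ be the rank of complex $k\times k$ matrix multiplication, and let $\omega=\inf\{\tau:R_k=O(k^\tau)\}$. We use the following known results.

- **(F1)** Given finite sets of vectors $A_1,\dots,A_n$, the largest number of linearly independent vectors that can be picked from distinct sets is $\min_J\big(\dim\operatorname{span}\bigcup_{j\in J}A_j+n-|J|\big)$, where $J\subseteq\{1,\dots,n\}$ (Rado, 1942; Perfect, 1969).
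- **(F2)** $R_2=7$, and every seven-term decomposition is equivalent to Strassen's algorithm under the symmetries of matrix multiplication (de Groote, 1978). In particular, two of its outputs are linearly independent rank-one matrices with the same column space.
- **(F3)** $R_k\ge2k^2+k-2>2k^2$ for $k\ge3$ (Bläser, 2003).
- **(F4)** If $k\times k$ matrix multiplication is a limit of maps of rank at most $m$, then $m\ge k^\omega$ (Bini, 1980).
- **(F5)** Any $L$ consecutive integers contain a set of size at least $Le^{-C\sqrt{\log L}}$ with no nontrivial three-term arithmetic progression, where $C$ is an absolute constant (Behrend, 1946).

## 3 Holographic embeddings over a finite group

### 3.1 Bilinear models and conversions

A *model* $M$ is a real bilinear map $\beta:V\times V\to Z$ between Euclidean spaces, and we put $\dim M=\dim V$. An *instance* assigns vectors $\mathbf e_k\in V$ to finitely many entities and vectors $\mathbf w_r\in Z$ to finitely many relations. Its scores are

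$$f(r,s,o)=\mathbf w_r\cdot\beta(\mathbf e_s,\mathbf e_o).$$

Below, $s$ and $o$ also denote arbitrary vectors in $V$. The forms $(s,o)\mapsto\mathbf w\cdot\beta(s,o)$ make up the *relation space* $\mathcal L(M)$. A direct sum of models concatenates the embeddings and adds the scores.

We write $M\le M'$ if there are real linear maps $E$ and $P$ with

$$\beta(s,o)=P\beta'(Es,Eo). \tag{2}$$

Equivalently, every form in $\mathcal L(M)$ is the pullback under $E$ of a form in $\mathcal L(M')$. The maps $\mathbf e\mapsto E\mathbf e$ and $\mathbf w\mapsto P^{\mathrm T}\mathbf w$ then preserve all scores. We write $M\trianglelefteq M'$ if $\beta$ is a limit of maps of the form (2). Both relations are transitive and respect direct sums. Section 6 shows that linearity is no restriction for the models studied here.

Let $d^+(M)$ and $d^-(M)$ be the ranks of the linear maps that send $\mathbf w$ to the symmetric and skew-symmetric parts of its form. They are additive over direct sums. Matrix rank cannot increase under composition or in a limit, so

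$$M\trianglelefteq M'\quad\Longrightarrow\quad d^\pm(M)\le d^\pm(M'). \tag{3}$$

For $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, the *block* $\mathsf M_k(\mathbb D)$ is the model with $V=Z=\mathbb D^{k\times k}$ and $\beta(S,O)=S^*O$. For $k=1$ we write $\mathsf R,\mathsf C,\mathsf H$. Let $\mathsf S$ be the model on $\mathbb R^2$ with $\beta(s,o)=(s_1o_2,\,s_2o_1)$. With exponents denoting direct sums,

$$\mathrm{DistMult}_n=\mathsf R^n,\quad\mathrm{ComplEx}_n=\mathsf C^n,\quad\mathrm{QuatE}_n=\mathsf H^n,\quad\mathrm{SimplE}_n=\mathsf S^n.$$

We omit QuatE's normalization of relation vectors, which does not change the span of its forms. $\mathrm{RESCAL}_n$ has $V=\mathbb R^n$ and $\beta(s,o)=so^{\mathrm T}$. We denote by $\kappa(M)$ the least $n$ with $M\le\mathrm{ComplEx}_n$.

### 3.2 Group correlation and its frequency blocks

For a finite group $G$, the model $\mathrm{HolE}_G$ has $V=Z=\mathbb R^G$ and $\beta(s,o)=s\star o$, where

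$$[s\star o]_g=\sum_{x\in G}s_x\,o_{xg}.$$

The cyclic group of order $m$ gives the ordinary model $\mathrm{HolE}_m$. We denote by $h(M)$ the least $m$ with $M\le\mathrm{HolE}_m$.

In the group algebra, $s\star o=s^*o$, where $*$ is the linear map $g\mapsto g^{-1}$. The Fourier transform splits the real group algebra into matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$ (Serre, 1977, Chapters 6, 12 and 13). In orthonormal bases for invariant inner products, $*$ becomes the conjugate transpose. Thus $\mathrm{HolE}_G$ is isomorphic to a direct sum of blocks:

- one $\mathsf M_k(\mathbb R)$ for each irreducible character of real type and degree $k$;
- one $\mathsf M_{k/2}(\mathbb H)$ for each of quaternionic type and degree $k$;
- one $\mathsf M_k(\mathbb C)$ for each conjugate pair of non-real irreducible characters of degree $k$.

We call $k$ the *degree* of the block. Its complexified algebra is $\mathbb C^{k\times k}$ in the first two cases and $\mathbb C^{k\times k}\oplus\mathbb C^{k\times k}$ in the third. Characters of degree one are called *linear*, and $u(G)$ is the number of blocks $\mathsf C$. For cyclic groups,

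$$\mathrm{HolE}_{2n+1}\cong\mathsf R\oplus\mathsf C^n,\qquad\mathrm{HolE}_{2n+2}\cong\mathsf R^2\oplus\mathsf C^n. \tag{4}$$

## 4 Spectral analysis of the conversion cost

A complex coordinate may be shared by several blocks, so their costs cannot simply be added. Tensor rank, a closely related quantity, is in fact not additive (Shitov, 2019). In this section, we identify a property that forces additivity, and prove it for every block except $\mathsf C$.

### 4.1 Paired decompositions

A *paired decomposition* of $M$, of length $n$, is an identity

$$\beta(s,o)=\sum_{j=1}^n\big(x_j(s)\,y_j(o)\,c_j+y_j(s)\,x_j(o)\,\overline{c_j}\big)\qquad(s,o\in V_{\mathbb C}), \tag{5}$$

where $c_j\in Z_{\mathbb C}$ and $x_j,y_j$ are arbitrary linear forms on $V_{\mathbb C}$. Let $\ell(M)$ be the least length.

Every real linear map $\mathbb C\to Z$ has the form $\zeta\mapsto\zeta c+\bar\zeta\bar c$. Hence a conversion to $\mathrm{ComplEx}_n$ gives (5), with $y_j$ the $j$th coordinate of $E$ and $x_j=\overline{y_j}$ on $V$. Therefore $\kappa(M)\ge\ell(M)$. Definition (5) drops conjugate symmetry of the forms, which permits complex substitutions, but keeps it for the outputs.

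A pair $(x_j,y_j)$ *meets* a subspace if at least one of its forms is not identically zero there. We call $M$ *tight* if, in every paired decomposition, every complex subspace $U\subseteq V_{\mathbb C}$ is met by at least $\dim U$ pairs.

**Lemma 1.** *If $M_1$ is tight, then every paired decomposition of $M_1$ contains a basis of the dual of $V_{1,\mathbb C}$ drawn from distinct pairs, and for every model $M_2$,*

$$\ell(M_1\oplus M_2)\ge\dim M_1+\ell(M_2).$$

*Also, $\ell(\mathsf C\oplus M_2)\ge1+\ell(M_2)$.*

*Proof.* Put $d=\dim M_1$, and take a paired decomposition of $M_1$ of length $n$. For an index set $J$, let $U$ be the common kernel of the pairs in $J$. Their forms span a space of dimension $d-\dim U$. Tightness gives $n-|J|\ge\dim U$. Now (F1) supplies the basis.

Next take a paired decomposition of $M_1\oplus M_2$. Restricting to $V_{1,\mathbb C}$ and projecting to $Z_{1,\mathbb C}$ gives one of $M_1$. So $d$ forms from distinct pairs restrict to a basis there. There is therefore a linear map $\lambda:V_{2,\mathbb C}\to V_{1,\mathbb C}$ such that these forms vanish on every vector $(\lambda v,v)$. Substitute $(\lambda s,s)$ and $(\lambda o,o)$, and project the outputs to $Z_{2,\mathbb C}$. This is a paired decomposition of $M_2$ in which both terms of each selected pair vanish.

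For $M_1=\mathsf C$, some form is nonzero on $V_{1,\mathbb C}$. The same substitution removes its pair. ∎

### 4.2 Multiplication by a subspace

To verify tightness, we need a version of the Alder–Strassen bound for subspaces. We start with their extension argument (see also Bürgisser et al., 1997, Chapter 17).

Fix a decomposition (1) of a map on $\mathcal X\times\mathcal Y$, and a subspace $T$ of its output space. A pair of subspaces $(\mathcal X_0,\mathcal Y_0)$ is *separated* if there are disjoint sets $I,J\subseteq\{j:c_j\notin T\}$ such that $(a_i)_{i\in I}$ and $(b_j)_{j\in J}$ restrict to bases of the duals of $\mathcal X_0$ and $\mathcal Y_0$, respectively. The pair $(0,0)$ is always separated.

**Lemma 2.** *Let $(\mathcal X_0,\mathcal Y_0)$ be separated and $\mathcal Y_0\subseteq\mathcal Y_1$. Suppose that $\phi(\mathcal X,y)\not\subseteq\phi(\mathcal X_0,y)+T$ for every $y\in\mathcal Y_1\setminus\mathcal Y_0$. Then $(\mathcal X_0,\mathcal Y_1)$ is separated. The same holds with the two arguments exchanged.*

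*Proof.* Enlarge $J$ within $\{j\notin I:c_j\notin T\}$ to a maximal set whose forms $b_j$ are independent on $\mathcal Y_1$. If they are not a basis, some nonzero $y\in\mathcal Y_1$ has $b_j(y)=0$ for all $j\notin I$ with $c_j\notin T$. Necessarily $y\notin\mathcal Y_0$. Given $x\in\mathcal X$, choose $x_0\in\mathcal X_0$ with $a_i(x_0)=a_i(x)$ for all $i\in I$. Then $\phi(x-x_0,y)\in T$, contrary to the hypothesis. ∎

**Lemma 3.** *Let $A=\mathbb C^{k\times k}$ with $k\ge2$, and let $B$ be zero or a second copy of $A$. For a subspace $U\subseteq A\oplus B$, put $U_1=U\cap A$ and let $U_2$ be the projection of $U$ to $B$. Put $\delta=1$ if $U_1=A$, and $\delta=0$ otherwise. If multiplication on $(A\oplus B)\times U$ has a decomposition with $m$ terms, then multiplication on $B\times U_2$ has one with at most $m-2\dim U_1+\delta$ terms.*

*Proof.* Put $\nu=\dim U_1$. Let $F\subseteq\mathbb C^k$ be spanned by the columns of all matrices in $U_1$, and put $b=\dim F$, so that $\nu\le kb$. Let $N\subset A$ consist of the matrices with zero first row; note that $NA\subseteq N$. Choose a complement $\mathcal X_0$ of $\{X\in N:XF=0\}$ in $N$. Its dimension is $(k-1)b$.

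We will choose $T$ with $T\cap(N\oplus B)=0$ so that $(\mathcal X_0,U_1)$ is separated.

*Case 1: $\nu\le(k-1)b$.* Take $T=0$. Every nonzero $X\in\mathcal X_0$ has $XU\ne0$, so Lemma 2 separates $(\mathcal X_0,0)$. Every nonzero $Y\in U_1$ has $AY\not\subseteq N$, so Lemma 2 then separates $(\mathcal X_0,U_1)$. Here $|I|+|J|=(k-1)b+\nu\ge2\nu$.

*Case 2: $\nu>(k-1)b$.* The rows of the matrices in $U_1$ span $\mathbb C^{1\times k}$, since otherwise $\nu\le(k-1)b$. Let $\rho(z)$ be the first row of the $A$-component of $z\in A\oplus B$. The outputs span all products, so the rows $\rho(c_j)$ span $\mathbb C^{1\times k}$. Renumber so that $\rho(c_1),\dots,\rho(c_k)$ is a basis, and let $p_1,\dots,p_k$ be the dual basis of column vectors.

Some $i$ satisfies $U_1p_i=F$. Otherwise $U_1$ would satisfy $k$ independent linear conditions, one for each $p_i$, in the space of matrices with columns in $F$. But its codimension in that space is $kb-\nu<b\le k$.

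Fix such an $i$, and put

$$p=p_i,\qquad T=\operatorname{span}\{c_j:j\le k,\ j\ne i\},\qquad\mathcal Y_0=\{Y\in U_1:Yp=0\}.$$

The map $\rho$ is injective on $T$, so $T\cap(N\oplus B)=0$. We apply Lemma 2 three times.

1. The pair $(0,\mathcal Y_0)$ is separated. Indeed, for $Y\ne0$ the space $AY$ contains the nonzero subspace $NY$ of $N$, so it does not lie in $T$.
2. The pair $(\mathcal X_0,\mathcal Y_0)$ is separated. Suppose $X\in\mathcal X_0$ and $XU\subseteq X\mathcal Y_0+T$. Since $N\cap T=0$, we get $XU_1\subseteq X\mathcal Y_0$. Hence $XF=XU_1p=0$, and so $X=0$.
3. The pair $(\mathcal X_0,U_1)$ is separated. If $Yp\ne0$, the form $z\mapsto\rho(z)p$ is nonzero on $AY$, whereas it vanishes on $\mathcal X_0Y+T$.

The sets $I$ and $J$, together with the $k-1$ indices defining $T$, contain

$$(k-1)b+\nu+(k-1)=2\nu+(kb-\nu)+(k-b)-1\ge2\nu-\delta$$

distinct indices.

In either case, separation gives a linear map $\lambda:B\to\mathcal X_0$ with $a_i(\lambda X+X)=0$ for $i\in I$. It also gives a linear section $\sigma:U_2\to U$ of the projection with $b_j(\sigma Y)=0$ for $j\in J$. Let $\Pi:A\oplus B\to B$ be any linear map that is the identity on $B$ and zero on $N+T$. Then

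$$\Pi\big((\lambda X+X)\,\sigma Y\big)=XY\qquad(X\in B,\ Y\in U_2).$$

This is a decomposition with outputs $\Pi c_j$, and all the terms counted above vanish. ∎

### 4.3 Tightness of the frequency blocks

**Lemma 4.** *Every block other than $\mathsf C$ is tight. Every block $M$ of degree at least three satisfies $\ell(M)>\dim M$.*

*Proof.* The claim for $\mathsf R$ is immediate, so let the degree be $k\ge2$. Let $\tau$ be the complex-linear extension of $*$. It is invertible, and $\beta(s,o)=\tau(s)\,o$ in the complexified algebra. Suppose that $m$ pairs of (5) meet $U$. Restricting $o$ to $U$ gives a decomposition of multiplication on $V_{\mathbb C}\times U$ with $2m$ terms. It suffices to show that $2m\ge2\dim U-1$.

For real and quaternionic blocks, this is Lemma 3 with $B=0$. For $\mathsf M_k(\mathbb C)$, apply Lemma 3 to the two factors in turn. This proves the inequality unless $\delta=1$ both times, which happens only for $U=V_{\mathbb C}$. In that case, if $k\ge3$, Lemma 3 and (F3) give $2m\ge2k^2-1+R_k\ge4k^2$.

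There remains $\mathsf M_2(\mathbb C)$ with $U=V_{\mathbb C}$, where we use the conjugate symmetry of the outputs. Since $\beta(s,o)=\tau\beta(o,s)$, Eq. (5) stays valid when every $c_j$ is replaced by $\tau\overline{c_j}$. By averaging, we may assume $c_j=\tau\overline{c_j}$. Identify the complexified algebra with $A\oplus B$ by $S\otimes\zeta\mapsto(\zeta S,\zeta\overline S)$. The map $c\mapsto\tau\bar c$ is then the conjugate transpose on each factor. Thus all outputs $c_j,\overline{c_j}$ are pairs of Hermitian matrices.

Because $U_1=A$, either index $i$ is admissible in Case 2 of Lemma 3. We may therefore let $T$ be spanned by an output $(C_A,C_B)$ with $[C_A]_{11}\ne0$, and take

$$\Pi(z_A,z_B)=z_B-\frac{[z_A]_{11}}{[C_A]_{11}}\,C_B.$$

This map sends Hermitian pairs to Hermitian matrices. We obtain a decomposition of $2\times2$ matrix multiplication with at most $2m-7$ terms, all with Hermitian outputs. Rank-one Hermitian matrices with the same column space are proportional, so (F2) gives $2m-7\ge8$. This completes the proof of tightness.

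Now let $k\ge3$. For real and quaternionic blocks, $2\ell(M)\ge R_k>2k^2=2\dim M$. For $\mathsf M_k(\mathbb C)$, suppose that (5) has length $2k^2$. Replacing $(x_j,y_j,c_j)$ by $(y_j,x_j,\overline{c_j})$ does not change the sum. So by Lemma 1 we may assume that the $x_j$ form a basis, with dual basis $(v_j)$.

Choose index sets $I,J$ of size $k^2$ such that the $A$-components of $(\tau v_j)_{j\in I}$ form a basis of $A$, and so do those of $(v_j)_{j\in J}$. Restrict $s$ to $\operatorname{span}(v_j)_{j\in I}$ and $o$ to $\operatorname{span}(v_j)_{j\in J}$, and project the outputs to $A$. The first term of pair $j$ vanishes unless $j\in I$, and the second vanishes unless $j\in J$. Hence $R_k\le2k^2$, contradicting (F3). ∎

## 5 Relation to complex embeddings

### 5.1 From holographic to complex embeddings

**Theorem 1.** *(a) Every finite group $G$ satisfies*

$$\kappa(\mathrm{HolE}_G)\ge|G|-u(G).$$

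*Equality holds if and only if every irreducible character of $G$ has degree at most two.*

*(b) For every $\varepsilon>0$, $\kappa(\mathrm{HolE}_G)=O(|G|^{\omega/2+\varepsilon})$ uniformly in $G$. There are arbitrarily large groups for which even $\mathrm{HolE}_G\trianglelefteq\mathrm{ComplEx}_n$ forces $n=\Omega(|G|^{\omega/2})$.*

The equality case covers all abelian, dihedral and generalized quaternion groups. With the recent bound $\omega\le9/4$ (OpenAI, 2026), part (b) gives $O(|G|^{9/8+\varepsilon})$. None of our proofs depends on that bound.

*Proof.* (a) Remove the blocks one at a time, using Lemmas 1 and 4. Each block $\mathsf C$ contributes at least one to $\ell$, and every other block contributes at least its dimension. The total is $|G|-u(G)$. If some block has degree at least three, leave it until last. Lemma 4 then makes the inequality strict.

If all degrees are at most two, the possible blocks are $\mathsf R,\mathsf C,\mathsf M_2(\mathbb R),\mathsf H,\mathsf M_2(\mathbb C)$. We must convert them with $1,1,4,4,8$ complex coordinates, respectively. The first two are clear.

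For $s,o\in\mathbb C^2$, the four coordinates $s_1,\ s_2,\ s_1+s_2,\ s_1+is_2$ determine all products $\overline{s_a}\,o_b$ linearly, by polarization. For $\mathsf M_2(\mathbb C)$, apply this to each of the two rows. For $\mathsf M_2(\mathbb R)$, regard column $a$ of $S$ as a complex number $s_a$, so that $[S^{\mathrm T}O]_{ab}=\operatorname{Re}(\overline{s_a}\,o_b)$. For $\mathsf H$, write $s=s_1+s_2\mathbf j$ and use

$$\bar s\,o=\big(\overline{s_1}o_1+s_2\overline{o_2}\big)+\big(\overline{s_1}o_2-s_2\overline{o_1}\big)\mathbf j.$$

(b) If $k_1,k_2,\dots$ are the character degrees, the complexification of $\beta$ has rank at most

$$\sum_iR_{k_i}=O\Big(\sum_ik_i^{\omega+2\varepsilon}\Big)=O(|G|^{\omega/2+\varepsilon}),$$

because $\sum_ik_i^2=|G|$ and $\omega\ge2$. On real vectors, each product in such a decomposition can be written as $\overline{x(s)}\,y(o)$, with real linear maps $x,y:V\to\mathbb C$. Put $\zeta=e^{2\pi i/3}$ and $z_j=x+\zeta^jy$. Then

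$$\overline{x(s)}\,y(o)=\frac13\sum_{j=0}^2\zeta^{-j}\,\overline{z_j(s)}\,z_j(o).$$

Taking the real part of the decomposition gives a conversion with three complex coordinates per term.

For the lower bound, let $G$ be the affine group of a field of prime order $q$. It has order $q(q-1)$ and an irreducible character of degree $q-1$. The complexification of $\mathrm{ComplEx}_n$ has rank at most $2n$. Hence $\mathrm{HolE}_G\trianglelefteq\mathrm{ComplEx}_n$ implies $2n\ge(q-1)^\omega$ by (F4). ∎

### 5.2 From complex to holographic embeddings

**Theorem 2.** *(a) If $\mathrm{ComplEx}_n\trianglelefteq\mathrm{HolE}_G$, then $2n\le|\{g\in G:g^2\ne1\}|$. For abelian $G$, this condition implies $\mathrm{ComplEx}_n\le\mathrm{HolE}_G$.*

*(b) Suppose that some $g\in G$ has $g^2\ne1$. Then $\mathrm{ComplEx}_n\trianglelefteq\mathrm{HolE}_G$ for $n=\lceil|G|/32\rceil$. Moreover, $\mathrm{ComplEx}_n\le\mathrm{HolE}_G$ for some $n\ge|G|\,e^{-C'\sqrt{\log|G|}}$, where $C'$ is an absolute constant.*

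The proof of (b) adapts the degeneration of Strassen (1987), and the use of progression-free sets by Coppersmith and Winograd (1990), so that subject and object share one embedding.

*Proof.* (a) The relation space has a basis of permutation matrices $W_g$ with $W_g^{\mathrm T}=W_{g^{-1}}$. Hence $d^-(\mathrm{HolE}_G)=\frac12|\{g:g^2\ne1\}|$. Since $d^-(\mathsf C^n)=n$, Eq. (3) gives the bound. For abelian $G$, all blocks are $\mathsf R$ or $\mathsf C$, and $d^-$ counts the latter.

(b) Consider the model $S^*O$ on complex $k\times p$ matrices. For $p=k$, it converts to $\mathsf M_k(\mathbb C)$ and to $\mathsf M_k(\mathbb H)$. For $p=\lfloor k/2\rfloor$, it converts to $\mathsf M_k(\mathbb R)$ by placing $\operatorname{Re}S$ and $\operatorname{Im}S$ side by side and padding with zeros. Define

$$Q=\{(a,b):1\le a\le b\le p,\ a+b-1\le k\}.$$

If $p=k$, then $|Q|\ge k^2/4$. If $p=\lfloor k/2\rfloor$ and $k\ge2$, then $|Q|=p(p+1)/2\ge k^2/16$. So for every block other than $\mathsf R$, $|Q|$ is at least one sixteenth of the block's dimension.

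Given $z\in\mathbb C^Q$ and $\varepsilon>0$, form $S(z)$ as follows. For each $(a,b)\in Q$, put $\varepsilon^{(b-a)^2}z_{ab}$ in row $a+b-1$ at columns $a$ and $b$. Distinct pairs use distinct positions, and all other entries are zero. Extend $z$ by $z_{ba}=z_{ab}$, and by zero elsewhere. For $(a,b)\in Q$, summing over the rows $a+b-1+j$ gives

$$\varepsilon^{-2(b-a)^2}\,[S(z)^*S(z')]_{ab}=\sum_{j\in\mathbb Z}\varepsilon^{2j^2}\,\overline{z_{a,b+j}}\;z'_{a+j,b}. \tag{6}$$

As $\varepsilon\to0$, this tends to $\overline{z_{ab}}\,z'_{ab}$. Thus $\mathsf C^{|Q|}$ converts approximately to the block.

The number of blocks $\mathsf R$ is the number of homomorphisms $G\to\{\pm1\}$. This is the index of the subgroup generated by the squares, which is at most $|G|/2$ by hypothesis. The other blocks have total dimension at least $|G|/2$, and the first claim follows.

For an exact conversion, set $\varepsilon=1$. If $p<4$, the block has bounded dimension, and we keep only the coordinate $(1,1)$. Otherwise put $L=\lfloor p/4\rfloor$, and take a progression-free set $X\subseteq\{L+1,\dots,2L\}$ from (F5). Keep only the pairs $(a,a+x)$ with $1\le a\le L$ and $x\in X$, all of which lie in $Q$.

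For such a pair, a nonzero term of (6) requires $|x+j|,|x-j|\in X$. The numbers $x\pm j$ have sum $2x>2L$, so both are positive. Progression-freeness then forces $j=0$. We obtain $L|X|\ge L^2e^{-C\sqrt{\log L}}$ exact coordinates. Since $L^2$ is at least a constant fraction of the block's dimension, summing over the blocks proves the second claim. ∎

### 5.3 Exact dimensions for other models

**Theorem 3.** *The values of $\kappa$ and $h$ are those in Table 1.*

*Proof.* We start with $\kappa$. Eq. (3) gives $\kappa(M)\ge d^+(M)$, which settles DistMult and ComplEx. The HolE rows follow from Theorem 1. For QuatE, Lemmas 1 and 4 give $\kappa\ge4n$, and the proof of Theorem 1 attains this.

For RESCAL, $d^+=n(n+1)/2$. Use the $n$ real coordinates $s_a$ and, for $a<b$, the complex coordinates $s_a+(1+i)s_b$. The product formed in the latter coordinate is

$$s_ao_a+2s_bo_b+(s_ao_b+s_bo_a)+i(s_ao_b-s_bo_a).$$

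All entries of $so^{\mathrm T}$ can be recovered linearly, so $\mathrm{RESCAL}_n\le\mathsf R^n\oplus\mathsf C^{n(n-1)/2}$.

For SimplE, the coordinates $s_1+s_2$ and $s_1+is_2$ give $\mathsf S\le\mathsf R\oplus\mathsf C$. Moreover, $\mathsf S$ is tight. No nonzero $o$ has $\beta(\cdot,o)=0$, so every line is met by some pair. If just one pair met $V_{\mathbb C}$, its forms $x,y$ would therefore be independent. We would then have $s_1o_2=\gamma\,x(s)y(o)+\bar\gamma\,y(s)x(o)$ for some $\gamma\in\mathbb C$. The left side has matrix rank one and the right side has rank zero or two, which is impossible. Lemma 1 now gives $\kappa(\mathsf S^n)=2n$.

We turn to $h$. By (4), $h\ge2\kappa-2$, with equality whenever an optimal conversion has two real coordinates. This is so for the conversions of DistMult, SimplE and RESCAL above. It is also so in the last row of the table. There, $|G|$ is congruent modulo four to the number of linear characters, so that number is even. The non-real ones come in pairs, so the number of blocks $\mathsf R$ is even and positive.

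Eqs. (3) and (4) give $h(\mathrm{ComplEx}_n)=2n+1$ by comparing $d^-$, and $h(\mathrm{HolE}_m)=m$ by comparing $d^++d^-$.

For QuatE, (4) gives $h\le8n+1$. The skew parts of the forms of $\mathrm{HolE}_m$ are spanned by $\lfloor(m-1)/2\rfloor$ forms of rank two. It therefore suffices to prove the following claim: if a space $\Omega$ is spanned by real skew forms of rank two on $\mathbb H^n$ and contains the skew forms in $\mathcal L(\mathsf H^n)$, then $\dim\Omega\ge4n$.

We use induction on $n$, the case $n=0$ being trivial. The skew forms of the first block make up a three-dimensional space $\Lambda\subseteq\Omega$, whose nonzero members all have rank four. Some generator of $\Omega$ can be written as $\xi\wedge\xi'$ with $\xi(v)=1$ for a vector $v$ in the first block. Pull $\Omega$ back to the remaining blocks along $s\mapsto s-\xi(s)v$.

This sends $\xi\wedge\xi'$ to zero. It also sends $\Lambda$ to zero, because the first-block components of both arguments are multiples of $v$. Since $\xi\wedge\xi'\notin\Lambda$, the dimension drops by at least four. The image is still spanned by forms of rank two, and contains the skew forms of the other blocks. The claim follows. ∎

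## 6 Conversions that preserve only rankings

We now allow the converted embeddings to depend arbitrarily on the whole instance. Following Wang et al. (2018), we say that $M'$ *reproduces the rankings* of $M$ if every instance of $M$ has a counterpart in $M'$ that, for each relation, orders the pairs $(s,o)$ in the same way, ties included.

We say that $M'$ *reproduces the answer order* of $M$ under a weaker requirement. The counterpart need only preserve the strict inequalities between candidate answers to each query $r(s,?)$ and $r(?,o)$.

**Theorem 4.** *Suppose that $V=\mathbb R^d$ with $d\ge2$, and that $\mathcal L(M)$ is spanned by signed permutation matrices. Let $M'$ be any model.*

*(a) $M'$ reproduces the rankings of $M$ if and only if $M\le M'$.*

*(b) $M'$ reproduces the answer order of $M$ if and only if $M\trianglelefteq M'$.*

The hypothesis holds, in the standard real coordinates, for every model in Table 1 and for every $\mathrm{HolE}_G$ with $|G|\ge2$.

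*Proof.* Both "if" parts are clear, since an instance involves finitely many inequalities. For the converses, take as relations a basis of $\mathcal L(M)$ consisting of signed permutation matrices. Below, $W$ is any one of them, and $W'\in\mathcal L(M')$ is its counterpart. The counterpart of an entity vector $s$ is $x(s)$, which does not depend on $W$.

(a) Take as entities the $2d$ vectors $\pm e_a$, where $(e_a)$ is the standard basis. Then $x(s)^{\mathrm T}W'x(o)=\varphi(s^{\mathrm T}Wo)$ for a strictly increasing function $\varphi$ depending on $W$. Define $Ee_a=x(e_a)-x(-e_a)$. Since $W_{ab}\in\{0,\pm1\}$,

$$[E^{\mathrm T}W'E]_{ab}=2\big(\varphi(W_{ab})-\varphi(-W_{ab})\big)=2\big(\varphi(1)-\varphi(-1)\big)W_{ab}.$$

Thus every $W$ is a pullback under the same map $E$, and $M\le M'$.

(b) *Step 1: comparing arbitrary pairs.* We claim that any finite set of nonzero entity vectors has a counterpart that preserves every strict inequality $s^{\mathrm T}Wo<\tilde s^{\mathrm T}W\tilde o$. If $s$ and $\tilde s$ are independent, invertibility of $W$ gives a vector $v$ with

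$$s^{\mathrm T}Wo<s^{\mathrm T}Wv<\tilde s^{\mathrm T}Wv<\tilde s^{\mathrm T}W\tilde o.$$

Each of these comparisons lies within one query. If $s$ and $\tilde s$ are dependent, first insert a pair with an intermediate score whose subject is independent of both. Adding these finitely many auxiliary vectors as entities proves the claim.

Let $d'=\dim M'$. Fix $d'+2$ pairwise nonparallel unit vectors $v_i\in\mathbb R^d$, and put $\theta=\max_{i\ne j}|v_i\cdot v_j|<1$. Fix $a\in(1,2)$ and $b$ with $a\theta<b<1$. Let $0<\eta\le\min(a-1,\,b-a\theta)$.

Round the closed ball of radius two measurably to a finite set of nonzero vectors, so finely that every score changes by less than $\eta/2$. Apply the claim to this set, and let $x(s)$ now denote the counterpart of the rounding of $s$. With $s,o$ ranging over the ball, put

$$F(s,o)=x(s)^{\mathrm T}W'x(o),\qquad\varphi(t)=\max\{F(s,o):s^{\mathrm T}Wo\le t\}\quad(|t|\le4).$$

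The function $\varphi$ is nondecreasing, and

$$\varphi(t-\eta)<F(s,o)\le\varphi(t)\qquad\text{whenever }t=s^{\mathrm T}Wo\in[-2,2]. \tag{7}$$

Taking $t=b$ shows that $\Delta=\varphi(b)-\varphi(-b)$ is positive.

*Step 2: bounding the growth of $\varphi$.* For each choice of sign, consider the square matrix of size $d'+2$ with entries

$$F\big(\sqrt a\,v_i,\ \pm\sqrt a\,W^{\mathrm T}v_j\big)-\varphi(-b).$$

The corresponding original scores are $\pm a\,v_i\cdot v_j$, so by (7) the off-diagonal entries lie in $[0,\Delta]$. The matrix has rank at most $d'+1$, so it is not strictly diagonally dominant. Some diagonal entry therefore has absolute value at most $(d'+1)\Delta$.

By (7), the diagonal entries exceed $\varphi(1)-\varphi(-b)$ for the plus sign. They are at most $\varphi(-a)-\varphi(-b)\le0$ for the minus sign. Adding the two resulting bounds gives

$$\varphi(1)-\varphi(-a)\le2(d'+1)\Delta. \tag{8}$$

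*Step 3: averaging.* Let $s,o$ be independent and uniform on the unit sphere. Put $E=\mathbb E[x(s)s^{\mathrm T}]$, which does not depend on $W$. Then $E^{\mathrm T}W'E=\mathbb E[F(s,o)\,so^{\mathrm T}]$.

The law $\mu$ of $t=s^{\mathrm T}Wo$ depends only on $d$. It is symmetric, has no atoms, and has support $[-1,1]$. Substituting $o'=Wo$ and using orthogonal invariance gives

$$\mathbb E[\varphi(t)\,so^{\mathrm T}]=\gamma W,\qquad\gamma=\frac{\mathbb E[t\varphi(t)]}{d}\ge\frac{b\,\mu([b,1])}{d}\,\Delta,$$

where the inequality follows by pairing $t$ with $-t$.

Let $m(\eta)$ be the supremum of the $\mu$-measures of intervals of length $\eta$. For each $y$, the set $\{t:\varphi(t-\eta)<y\le\varphi(t)\}$ has diameter at most $\eta$. Integrating over $y$ and using (7) and (8), we obtain, in operator norm,

$$\|E^{\mathrm T}W'E-\gamma W\|\le\mathbb E[\varphi(t)-\varphi(t-\eta)]\le2(d'+1)\Delta\,m(\eta).$$

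Consequently

$$\big\|E^{\mathrm T}(W'/\gamma)E-W\big\|\le\frac{2d(d'+1)}{b\,\mu([b,1])}\,m(\eta).$$

The right side tends to zero with $\eta$, simultaneously for all basis matrices $W$. Hence $M\trianglelefteq M'$. ∎

The proof of (a) shows that each lower bound in Theorem 1(a) and Table 1 is witnessed by one explicit instance, with $2\dim M$ entities and $\dim\mathcal L(M)$ relations. In particular, the two RESCAL entries left open by Wang et al. (2018) are exactly $n(n+1)/2$ and $n(n+1)-2$, once there are at least $2n$ entities and $n^2$ relations.

By (b), the exponent $\omega/2$ cannot be lowered even if only the answer order matters. The same holds for the rows of Table 1 for ordinary HolE, ComplEx, DistMult and RESCAL, whose lower bounds follow from (3). We do not claim that the other three rows remain optimal under this weaker requirement.

## 7 Conclusion

We have extended the equivalence of holographic and complex embeddings from cyclic groups to finite groups. Conversion to ComplEx costs at least $|G|-u(G)$ dimensions, and the groups attaining this bound are exactly those whose character degrees are at most two. A cost of $|G|^{1+o(1)}$ for all groups is possible if and only if $\omega=2$. In the reverse direction, every group that can express an asymmetric relation accommodates $|G|^{1-o(1)}$ complex dimensions. Preserving rankings is no cheaper than preserving scores, and the dimension $2n+1$ of Hayashi and Shimbo is optimal even for preserving the answer order.

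Two questions remain open. One is the exact cost for groups with a character of degree three or more. The other is whether SimplE and QuatE become cheaper to convert when ties may be broken, which Theorem 4 reduces to a question about approximate linear conversion.

## References

A. Alder and V. Strassen. On the algorithmic complexity of associative algebras. *Theoretical Computer Science*, 15:201–211, 1981.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

B. Biaggi, J. Draisma, and S. Eggleston. Real subrank of order-three tensors. arXiv:2503.17273, 2025.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87–97, 1980.

M. Bläser. On the complexity of the multiplication of matrices of small formats. *Journal of Complexity*, 19:43–60, 2003.

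P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. In *Proceedings of FOCS*, 2003.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9:251–280, 1990.

H. F. de Groote. On varieties of optimal algorithms for the computation of bilinear mappings II. Optimal algorithms for 2×2-matrix multiplication. *Theoretical Computer Science*, 7:127–148, 1978.

K. Hayashi and M. Shimbo. On the equivalence of holographic and complex embeddings for link prediction. In *Proceedings of ACL: Short Papers*, pages 554–559, 2017.

S. M. Kazemi and D. Poole. SimplE embedding for link prediction in knowledge graphs. In *Advances in Neural Information Processing Systems 31*, 2018.

M. Nickel, V. Tresp, and H.-P. Kriegel. A three-way model for collective learning on multi-relational data. In *Proceedings of ICML*, 2011.

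M. Nickel, L. Rosasco, and T. Poggio. Holographic embeddings of knowledge graphs. In *Proceedings of AAAI*, pages 1955–1961, 2016.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

H. Perfect. A generalization of Rado's theorem on independent transversals. *Proceedings of the Cambridge Philosophical Society*, 66:513–515, 1969.

A. Pospelov. Bounds for bilinear complexity of noncommutative group algebras. arXiv:1003.4679, 2010.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

J.-P. Serre. *Linear Representations of Finite Groups*. Springer, 1977.

Y. Shitov. Counterexamples to Strassen's direct sum conjecture. *Acta Mathematica*, 222:363–379, 2019.

V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376:406–443, 1987.

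T. Trouillon and M. Nickel. Complex and holographic embeddings of knowledge graphs: A comparison. arXiv:1707.01475, 2017.

T. Trouillon, J. Welbl, S. Riedel, É. Gaussier, and G. Bouchard. Complex embeddings for simple link prediction. In *Proceedings of ICML*, pages 2071–2080, 2016.

Y. Wang, R. Gemulla, and H. Li. On multi-relational link prediction with bilinear models. In *Proceedings of AAAI*, 2018. arXiv:1709.04808.

B. Yang, W. Yih, X. He, J. Gao, and L. Deng. Embedding entities and relations for learning and inference in knowledge bases. In *Proceedings of ICLR*, 2015.

S. Zhang, Y. Tay, L. Yao, and Q. Liu. Quaternion knowledge graph embeddings. In *Advances in Neural Information Processing Systems 32*, 2019.
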